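\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Gin}{\mathrm{Gin}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{result}{Result}[section]
\newtheorem{definition}[result]{Definition}
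\theoremstyle{remark}
\newtheorem{remark}[result]{Remark}

\title{Deforming the Chalker--Mehlig overlaps\\ at fixed one-point data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the rank-one spherical transform $\Ha$ of a rotationally
invariant ensemble already determines its off-diagonal eigenvector overlaps.
Overlaps are defined by hermitization, with $N\to\infty$ taken before the
regularization is removed. The answer is no. We construct ensembles that share
with Ginibre the limiting singular values of every shift $z-\M$, and the
transform $\Ha$ on any prescribed bounded set, but whose overlap density is the
Chalker--Mehlig density plus $\eps h$. A polynomial $h$ can be obtained in this
way, for small $\eps$, if and only if it is Hermitian and obeys two sum rules.
The singular part of the overlap cannot be changed as long as the free cumulants
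decay fast enough. We also solve one example in closed form, and show that the
transform of rank $k$ does not determine that of rank $k+1$, for any $k$.
\end{abstract}

\section{Introduction}

Consider an $N\times N$ matrix $\M$ with distinct eigenvalues $\lambda_i$, and
let $\mathbf P_i=\mathbf R_i\mathbf L_i^*$ be the spectral projectors formed
from its biorthogonal right and left eigenvectors. Their scalar products
\begin{equation}
 \mathcal O_{ij}=\Tr(\mathbf P_i\mathbf P_j^*)
 =(\mathbf L_i^*\mathbf L_j)(\mathbf R_j^*\mathbf R_i)
\end{equation}
are the overlaps of Chalker and Mehlig \cite{CM,MC}. For the complex Ginibre
ensemble, the density of the off-diagonal overlaps at two distinct points of
the open unit disk $\DD$ is
\begin{equation}\label{eq:CM}
 O^{(2)}_\Gin(z_1,z_2)=-\frac1{\pi^2}\,\frac{1-z_1\bar z_2}{|z_1-z_2|^4}.
\end{equation}

For a general rotationally invariant ensemble, that is, one whose law is
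unchanged by unitary conjugation, Nowak and Tarnowski \cite{NT} obtained this
density from a $4\times4$ Bethe--Salpeter equation. Bousseyroux \cite{B2}
identified the kernel of the equation with the Hessian of a rank-two spherical
transform $\Ha^{(2)}$. The rank-one transform $\Ha$ of \cite{BP} encodes the
one-point data, namely the singular-value laws of all the shifts $z-\M$.

Is rank two really needed? In every single-matrix example of \cite{B2} the
kernel is built from $\Ha$: its entries are second derivatives of $\Ha$ or
divided differences of $\partial_\alpha\Ha$. For bi-invariant matrices the
eigenvalue density alone gives $O^{(2)}$ \cite{NT}, and the introduction of
\cite{NT} states more generally that the two-point function is determined by
the one-point functions. For fixed matrices the corresponding statement is
true. Two matrices whose shifts all have the same singular values are said to
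have super-identical pseudospectra \cite{FR}. They need not be unitarily
equivalent. However, they are similar \cite{AGV}, and every polynomial has the
same Hilbert--Schmidt norm at both \cite{FR}, \cite[Lemma~4.1]{RW}. By
polarization, they have the same $\mathcal O_{ij}$.

We show that this fails at large $N$, and we describe the failure around the
Ginibre ensemble. Our main statement is Result~\ref{res:main}. With the
one-point data held fixed, a small multiple of a polynomial $h$ can be added to
\eqref{eq:CM} exactly when $h$ is Hermitian, has zero marginals, and has
vanishing moments against $z_1^p\bar z_2^q$. The resulting formula is exact in
the small parameter. In the other direction, Result~\ref{res:rigid} shows that
the correction is real analytic across the diagonal whenever the free
cumulants decay fast enough. Section~\ref{sec:examples} gives a closed-form
example and the extension to higher rank. As in \cite{NT,B2}, overlaps are
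computed from hermitized resolvents, with $N\to\infty$ taken first. We do not
study the opposite order of limits.

The paper is rigorous and does not use replicas. The ensembles are specified
by their free cumulants in Section~\ref{sec:potential}, and constructed in
Appendix~\ref{app} from the free transport of \cite{GS}.

\section{Setting and observables}

By an \emph{ensemble} we mean a sequence of rotationally invariant random
matrices $\M$ with the following almost sure properties. The norm $\|\M\|$
stays bounded, and the normalized trace of each word in $\M,\M^*$ converges to
the trace of the same word in $m,m^*$. Here $m$ is a fixed element of a von
Neumann algebra with a faithful normal tracial state $\tau$. We write
$\mathsf E=\id\otimes\tau$ for the block trace, $E_{ij}$ for matrix units, and
$\sigma=\diag(1,-1)$.

\subsection{Hermitization and Ginibre twins}

For $z\in\C$ and non-real $\omega$, set
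\begin{equation}
 H=\begin{pmatrix}0&m\\ m^*&0\end{pmatrix},\quad
 \Z(\omega,z)=\begin{pmatrix}\omega&z\\ \bar z&\omega\end{pmatrix},\quad
 \G(\omega,z)=(\Z-H)^{-1},\quad \cG=\mathsf E\,\G .
\end{equation}

\begin{definition}[Ginibre twin]
An ensemble is a \emph{twin} if $\cG(\omega,z)=\cG_\Gin(\omega,z)$ for all $z$
and all non-real $\omega$.
\end{definition}

Equivalently, every shift $z-\M$ has the same limiting singular-value law as
for Ginibre. Indeed, these laws are encoded by the diagonal of $\cG$, and they
give $\cG_{21}(-i\eta,z)=\partial_z\tau\log(|z-m|^2+\eta^2)$. The Brown measure
of a twin is therefore the circular law, and its one-point eigenvector
correlator, in the sense of \cite{J}, is $(1-|z|^2)/\pi$ in $\DD$.

\subsection{The two-resolvent function}

For $\eta>0$ and $X\in M_2(\C)$, define
\begin{equation}
 \Phi_\eta(X)=\mathsf E\bigl[\G(-i\eta,z_1)\,X\,\G(-i\eta,z_2)\bigr],
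 \qquad D_\eta(z_1,z_2)=[\Phi_\eta(E_{11})]_{22}.
\end{equation}
We say that $D$ exists on an open set if $D_\eta$ converges locally uniformly
there, and then put
\begin{equation}\label{eq:D}
 D=\lim_{\eta\downarrow0}D_\eta,\qquad
 O^{(2)}=\pi^{-2}\,\partial_{\bar z_1}\partial_{z_2}D .
\end{equation}

\begin{remark}
The function $D_\eta$ is itself a statistic of actual eigenvectors. Following
an idea of \cite{HS}, let $\mathbf S=\Gamma_1\Gamma_2^{-1}$ be a ratio of
independent Ginibre matrices. For fixed $A=z-\M$, put
$W=A\Gamma_2-\eta\Gamma_1$. Then $(A-\eta\mathbf S)^{-1}=\Gamma_2W^{-1}$, and
Gaussian regression gives $\E[\Gamma_2\mid W]=A^*(AA^*+\eta^2)^{-1}W$. The mean
of $(A-\eta\mathbf S)^{-1}$ is thus the $(2,1)$ block of the hermitized
resolvent. Let $(\lambda_i,\mathbf P_i)$ and $(\lambda'_j,\mathbf P'_j)$ be the
spectral data of $\M+\eta\mathbf S$ and $\M+\eta\mathbf S'$, with independent
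noises. Then
\[
 D_\eta(z_1,z_2)=\lim_{N\to\infty}\frac1N\,\E\sum_{i,j}
 \frac{\Tr(\mathbf P_i\mathbf P_j'^*)}{(z_1-\lambda_i)(\bar z_2-\bar\lambda'_j)}.
\]
The numerators are the mixed biorthogonal overlaps of \cite{B2}.
\end{remark}

\subsection{Spherical transforms}

Let $\Psi_1,\Psi_2$ be $N\times k$ matrices with a fixed Gram matrix
$\mathbb G=(\Psi_i^*\Psi_j)_{i,j=1,2}$, and let $T=\Psi_2\Psi_1^*$. The
transform of rank $k$ is
\begin{equation}
 \Ha^{(k)}(\mathbb G)=\lim_{N\to\infty}\frac1{2N}
 \log\E\exp\bigl(2N\,\Re\Tr\M T\bigr).
\end{equation}
The cases $k=1,2$ are those of \cite{BP,B2}; see \cite{BK} for block matrices.
For Ginibre, $\Ha^{(k)}_\Gin=\frac12\Tr TT^*$.

\section{The cumulant potential}\label{sec:potential}

\subsection{Closed paths}

Write $m^+=m$, $m^-=m^*$, $e_+=E_{12}$ and $e_-=E_{21}$. For a word
$w\in\{+,-\}^n$, let $\kappa_w$ be the free cumulant of
$(m^{w_1},\dots,m^{w_n})$. The \emph{cumulant potential} of $m$ is
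\begin{equation}\label{eq:F}
 \cF(B)=\sum_{n\ge1}\frac1n\sum_{w\in\{+,-\}^n}\kappa_w
 \Tr(e_{w_1}B\cdots e_{w_n}B),\qquad
 B=\begin{pmatrix}P&\gamma\\ \beta&Q\end{pmatrix}.
\end{equation}
The four blocks are $k\times k$ matrices, and we call $k$ the \emph{level}.
Two consecutive signs select one block of $B$, according to the arrows
\[
 \beta:+\to+,\qquad Q:+\to-,\qquad \gamma:-\to-,\qquad P:-\to+ .
\]
A \emph{path} is a product of these letters, possibly empty, in which each
letter starts where the previous one ends. Cyclic words $w$ correspond to
non-empty closed paths. For Ginibre, $\cF=\Tr QP$.

A \emph{potential} is any series $\cW=\sum_p\theta_p\Tr p$ over non-empty
closed paths up to rotation. We put $\|\cW\|_\rho=\sum_p|\theta_p|\rho^{|p|}$,
and use the same norm for combinations of open paths. Reversing each path,
exchanging $\beta$ with $\gamma$ and conjugating the coefficients defines
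$\cW^*$, so that $\cW^*(B)=\overline{\cW(B^*)}$. We call $\cW$ \emph{real} if
$\cW^*=\cW$, and \emph{null} if it vanishes at level one.

The following auxiliary statement is proved in Appendix~\ref{app}.

\begin{result}[Ensembles with a given potential]\label{res:exist}
There is $\delta>0$, and for every $\ell>0$ there is $\rho_\ell>1$, with the
following property. If $\cW$ is real and $\|\cW\|_{\rho_\ell}\le\delta$, then
some ensemble has cumulant potential $\cF=\Tr QP+\cW$. Its eigenvalue
distribution converges to the Brown measure of $m$, and
\begin{equation}\label{eq:HF}
 \Ha^{(k)}(\mathbb G)=\tfrac12\cF(\mathbb G^{\mathsf T})
 \qquad\text{for all $k$ and all $\|\mathbb G\|\le\ell$}.
\end{equation}
\end{result}

\subsection{One-point equation}

Define the gradient by $\dd\cF=\Tr(\nabla\cF\,\dd B)$. At every level,
$\nabla\cF$ is the matrix-valued $R$-transform of $H$
\cite[Chapters~9--10]{MS}. This means that the maps
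\begin{equation}\label{eq:dyson}
 Z\longmapsto\mathsf E\,(Z-H)^{-1}
 \qquad\text{and}\qquad B\longmapsto B^{-1}+\nabla\cF(B)
\end{equation}
are inverse to each other for $Z^{-1}$ and $B$ small and invertible.

For Ginibre the gradient is $R_0(B)=\diag(Q,P)$, which gives
\[
 \cG_\Gin(-i\eta,z)=\frac1{s^2+|z|^2}\begin{pmatrix}is&z\\ \bar z&is\end{pmatrix},
 \qquad s-\eta=\frac{s}{s^2+|z|^2},\quad s>\eta .
\]
Since $s^2+|z|^2>1$, all entries have modulus at most one. As
$\eta\downarrow0$, this matrix converges locally uniformly to
\begin{equation}\label{eq:shell}
 B(z)=\begin{pmatrix}x&\gamma\\ \beta&x\end{pmatrix},\qquad
 (x,\beta,\gamma)=\begin{cases}
 (i\sqrt{1-|z|^2},\ \bar z,\ z),&|z|\le1,\\
 (0,\ 1/z,\ 1/\bar z),&|z|\ge1.\end{cases}
\end{equation}
The diagonal of $B^{-1}+R_0(B)$ vanishes at $B(z)$. It also vanishes at
$B(z)^*$, which differs from $B(z)$ only by the sign of $x$.

\subsection{Two-point equation}

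Given $B_1,B_2,C,C'\in M_2(\C)$, we regard
$\bigl[\begin{smallmatrix}B_1&C\\ C'&B_2\end{smallmatrix}\bigr]$ as an argument
of level two. Each of $P,\gamma,\beta,Q$ is then the $2\times2$ matrix of the
corresponding entries of $B_1,C,C',B_2$. For $C'=0$, every combination $f$ of
paths is upper triangular. We denote its diagonal entries by $f_1,f_2$ and its
corner by $\dot f(C)$. Define two linear maps of $M_2(\C)$ by
\begin{equation}
 \cL(C)=B_1^{-1}CB_2^{-1}-R_0(C),\qquad
 \cK(C)=\text{the corner of }\nabla\cW .
\end{equation}
Thus $\Tr(\cK(C)C')$ is the part of $\cW$ that is bilinear in $(C,C')$, and we
call $\cK$ the \emph{Hessian} of $\cW$. A prime on a map indicates that $B_1$
and $B_2$ are exchanged. Then
\begin{equation}\label{eq:transpose}
 \Tr(\cL(C)C')=\Tr(C\,\cL'(C')),\qquad \Tr(\cK(C)C')=\Tr(C\,\cK'(C')).
\end{equation}

Unless stated otherwise, $B_a=B(z_a)$. The map $\cL$ is then invertible for
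$z_1\ne z_2$. Indeed, $\cL(C)=0$ reads $C=B_1R_0(C)B_2$. This is a linear
system for the diagonal of $C$, with determinant
$|1-\gamma_1\beta_2|^2-x_1^2x_2^2$. The determinant equals $|z_1-z_2|^2$ if
both points lie in $\overline\DD$. Otherwise $x_1x_2=0$ and
$|\gamma_1\beta_2|<1$.

\begin{result}\label{res:master}
An ensemble with cumulant potential $\Tr QP+\cW$ is a twin if and only if $\cW$
is null. Suppose that this holds and that $\|\cW\|_\rho<\infty$ for some
$\rho>1$. Then $D$ exists on the open set where $\cL-\cK$ is invertible, and
\begin{equation}\label{eq:master}
 D=\bigl[(\cL-\cK)^{-1}E_{11}\bigr]_{22}.
\end{equation}
\end{result}

Equation~\eqref{eq:master} is the $4\times4$ formula of \cite{NT,B2}. The
derivation from triangular arguments follows \cite{BBGS}.

\begin{proof}
If $\cW$ is null, \eqref{eq:dyson} gives $\cG=\cG_\Gin$ for large $\omega$,
hence for all non-real $\omega$. Conversely, for a twin, $\nabla\cW$ vanishes
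at the points $\cG_\Gin(\omega,z)$ with $\omega$ large and real. These fill an
open subset of $\{P=Q\in\mathbb R,\ \gamma=\bar\beta\}$. At level one $\cW$ is
a power series in $\beta,\gamma,PQ$ without constant term, so it is zero.

Now put $\Z_a=\Z(-i\eta,z_a)$ and $B_a=\cG(-i\eta,z_a)$. The first map in
\eqref{eq:dyson} sends
$\bigl[\begin{smallmatrix}\Z_1&-X\\0&\Z_2\end{smallmatrix}\bigr]$ to
$\bigl[\begin{smallmatrix}B_1&\Phi_\eta(X)\\0&B_2\end{smallmatrix}\bigr]$.
The corner of the second map gives, for large $\eta$,
\begin{equation}\label{eq:eta}
 (\cL-\cK)\,\Phi_\eta=\id .
\end{equation}
The series for $\cK$ converges when the entries of $B_1,B_2$ have modulus less
than $\rho$. Both sides of \eqref{eq:eta} are therefore analytic in $\eta>0$,
and the identity holds for all $\eta>0$. Let $\eta\downarrow0$.
\end{proof}

For $\cK=0$ and $z_a\in\DD$, one finds
$D_\Gin=(1-z_1\bar z_2)/|z_1-z_2|^2-1$, which gives \eqref{eq:CM}. We shall
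also use the following formula, valid for $z_a\in\DD$ with $y=x_1x_2$:
\begin{equation}\label{eq:Ldiag}
 \cL\begin{pmatrix}s&0\\0&t\end{pmatrix}=
 \begin{pmatrix}
 ys+(z_1\bar z_2-1)t&-x_1z_2s-z_1x_2t\\
 -\bar z_1x_2s-x_1\bar z_2t&(\bar z_1z_2-1)s+yt
 \end{pmatrix}.
\end{equation}

\section{What the one-point data determine}

\begin{result}[Rigid part of the overlap]\label{res:rigid}
Let $\M$ be a twin with cumulant potential $\Tr QP+\cW$.
\begin{enumerate}
\item[(a)] For $|z_1|$ and $|z_2|$ large, $D=D_\Gin=1/(z_1\bar z_2-1)$.
\item[(b)] Assume that $\|\cW\|_\rho<\infty$ for some $\rho>1$. Then the
diagonal of $\DD^2$ has a neighbourhood in which $D$ exists for $z_1\ne z_2$,
and to which $D-D_\Gin$ extends as a real-analytic function.
\end{enumerate}
\end{result}

\begin{proof}
Part (a) is the analogue of the Hilbert--Schmidt identity of \cite{FR}. For
large $z$, the singular values of $z-m$ give
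$\tau(|z-m|^{-2})=1/(|z|^2-1)$. Expanding in $1/z$ and $1/\bar z$ yields
$\tau(m^pm^{*q})=\delta_{pq}$, which proves (a).

For (b), the resolvent identity and the relation $H\sigma=-\sigma H$ give
\[
 \Phi_\eta(\Z_2-\Z_1)=\cG_1-\cG_2,\qquad
 \Phi_\eta(\Z_1\sigma+\sigma\Z_2)=\cG_1\sigma+\sigma\cG_2,
\]
where $\cG_a=\cG(-i\eta,z_a)$. The right-hand sides are those of Ginibre. By
\eqref{eq:eta}, $\cK\cL^{-1}$ therefore annihilates both arguments. At
$\eta=0$ and $z_1\ne z_2$, these arguments span the off-diagonal matrices.
Hence $\cN=\cL^{-1}\cK\cL^{-1}$ vanishes on off-diagonal matrices. The same
holds with the points exchanged, so by \eqref{eq:transpose} the range of $\cN$
consists of diagonal matrices.

In the identity $\cK=\cL\cN\cL$, the map $\cN$ is thus a $2\times2$ matrix. On
its left stands the $4\times2$ matrix \eqref{eq:Ldiag}, and on its right the
transpose of the same matrix with the points exchanged. In \eqref{eq:Ldiag},
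the minor formed from the entries $(11),(12)$ is $x_1(z_1-z_2)$. The minor
formed from $(11),(21)$ is $-x_2(\bar z_1-\bar z_2)$. Now $\cK$ and $1/x_a$ are
real analytic on $\DD^2$. By Cramer's rule, so are both
\[
 (z_1-z_2)^2\,\cN\qquad\text{and}\qquad(\bar z_1-\bar z_2)^2\,\cN .
\]
The two prefactors are coprime in the ring of convergent power series in
$z_1,\bar z_1,z_2,\bar z_2$ at a diagonal point. Hence $\cN$ is real analytic
on $\DD^2$.

On the diagonal, $\cK$ is the derivative of $\nabla\cW$ at level one, which is
zero. There $(\cL\cN)^2=\cK\cN=0$, so $1-\cL\cN$ is invertible near the
diagonal. Finally, $\cL-\cK=(1-\cL\cN)\cL$ gives
\begin{equation}\label{eq:woodbury}
 (\cL-\cK)^{-1}-\cL^{-1}=\cN(1-\cL\cN)^{-1},
\end{equation}
and Result~\ref{res:master} applies.
\end{proof}

\section{Prescribed overlaps}

We now ask which regular corrections occur. Let $h(z_1,z_2)$ be a polynomial in
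$z_1,\bar z_1,z_2,\bar z_2$, and set
\begin{equation}
 \widehat h(z_1,z_2)=\int_{\DD^2}
 \frac{h(w_1,w_2)}{(z_1-w_1)(\bar z_2-\bar w_2)}\,\dd^2w_1\,\dd^2w_2 .
\end{equation}
Adding $\eps h$ to the overlap density on $\DD^2$, and nothing on the diagonal
or the boundary, means that
\begin{equation}\label{eq:target}
 D=D_\Gin+\eps\,\widehat h\qquad\text{on }\{(z_1,z_2)\in\C^2:\ z_1\ne z_2\}.
\end{equation}

\begin{result}[Polynomial deformations]\label{res:main}
For a polynomial $h$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some twin satisfies \eqref{eq:target} for some real $\eps\ne0$.
\item[(ii)] One has $h(z_2,z_1)=\overline{h(z_1,z_2)}$ and, for all $z_1\in\DD$
and all $p,q\ge0$,
\begin{equation}\label{eq:sumrules}
 \int_\DD h(z_1,w)\,\dd^2w=0,\qquad
 \int_{\DD^2}h(w_1,w_2)\,w_1^p\,\bar w_2^q\,\dd^2w_1\,\dd^2w_2=0 .
\end{equation}
\item[(iii)] For every $\ell>0$ there is $\eps_0>0$ such that, for each real
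$\eps$ with $|\eps|<\eps_0$, some twin satisfies \eqref{eq:target}, has
$\Ha^{(1)}=\Ha^{(1)}_\Gin$ on $\|\mathbb G\|\le\ell$, and has eigenvalues that
obey the circular law.
\end{enumerate}
\end{result}

\begin{remark}
Integration by parts shows that (ii) holds for
\[
 h=\partial_{\bar z_1}\partial_{z_2}\bigl[(1-|z_1|^2)(1-|z_2|^2)f\bigr],
\]
where $f$ is any Hermitian polynomial. One may take for $f$ the Taylor
polynomials of $F/[(1-|z_1|^2)(1-|z_2|^2)]$, with $F$ any Hermitian polynomial.
On each compact subset of $\DD^2$, the admissible $h$ are therefore dense among
all continuous Hermitian functions.
\end{remark}

Clearly (iii) implies (i). We first show that (i) implies (ii). The rest of the
section proves that (ii) implies (iii), first to linear order in $\eps$ and
then exactly.

\subsection{The sum rules}

Assume (i). The symmetry of $h$ follows from
$D_\eta(z_2,z_1)=\overline{D_\eta(z_1,z_2)}$. By Result~\ref{res:rigid}(a),
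$\widehat h$ vanishes when both points are large, which is the second rule in
\eqref{eq:sumrules}.

For the first rule, let $z_2$ run over a large circle. In operator norm,
\[
 \G_{12}(-i\eta,z_2)=(\bar z_2-m^*)^{-1}+O(\eta^2),\qquad
 \|\G_{21}(-i\eta,z_1)\|\le1/\eta .
\]
The average of $\bar z_2D_\eta$ over the circle is therefore
$\cG_{21}(-i\eta,z_1)+O(\eta)$. Its limit is the same for all twins, so the
average of $\bar z_2\widehat h$ is zero. Applying $\partial_{\bar z_1}$ gives
the first rule.

\subsection{Null loops and linear response}

The inverse $\cL^{-1}$ is singular on the diagonal. We use potentials for which
this singularity cancels. Consider the block matrix
$\mathbf r=\diag(P,-Q)+B\diag(Q,-P)B$, that is,
\begin{equation}
 \mathbf r=\begin{pmatrix}
 P+PQP-\gamma P\beta&PQ\gamma-\gamma PQ\\
 \beta QP-QP\beta&\beta Q\gamma-Q-QPQ\end{pmatrix}.
\end{equation}
Let $\mu,\nu$ be the diagonal blocks of $B^{-1}+R_0(B)$. The identity
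$B(\sigma B^{-1}+B^{-1}\sigma)B=B\sigma+\sigma B$ shows that
$\mathbf r=B\diag(\mu,-\nu)B$ at every level. In particular $\mathbf r$
vanishes at $B(z)$ and $B(z)^*$. The corner of $B^{-1}+R_0(B)$ is $-\cL(C)$, so
at these points
\begin{equation}\label{eq:rdot}
 \dot{\mathbf r}(C)=-B_1\diag(X_{11},-X_{22})B_2,\qquad X=\cL(C).
\end{equation}

For $j\ge0$, define
\begin{equation}\label{eq:loops}
\begin{aligned}
 a_0&=r_{21},& a_{j+1}&=Q\gamma^jr_{11}+r_{22}\gamma^jP,\\
 b_0&=r_{12},& b_{j+1}&=r_{11}\beta^jQ+P\beta^jr_{22}.
\end{aligned}
\end{equation}
The $a_j$ are loops at $+$, and the $b_j=a_j^*$ are loops at $-$. All of them
vanish identically at level one. Call a potential \emph{elementary} if it is a
finite linear combination of terms
\begin{equation}\label{eq:elem}
 \Tr(u\,c\,v\,c'),\qquad c,c'\in\{a_j,b_j:\ j\ge0\},
\end{equation}
where $u,v$ are paths that close the product. Elementary potentials are null,
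and their class is stable under $^*$. The Hessian of \eqref{eq:elem} is given by
\begin{equation}\label{eq:hess}
 \Tr(\cK(C)C')=u_1v_2\,\dot c(C)\,\dot c'(C')+u_2v_1\,\dot c'(C)\,\dot c(C'),
\end{equation}
where corners evaluated at $C'$ are taken with the points exchanged.

By \eqref{eq:master} and \eqref{eq:transpose}, the linear response of $D$ to a
null potential $\cW$ is
\begin{equation}
 \Delta_\cW:=[\cL^{-1}\cK\cL^{-1}E_{11}]_{22}=\Tr(\cK(C)C'),
 \qquad C=\cL^{-1}E_{11},\quad C'=\cL'^{-1}E_{22}.
\end{equation}
For these two arguments, \eqref{eq:rdot} gives
$\dot{\mathbf r}(C)=-B_1E_{11}B_2$ and $\dot{\mathbf r}(C')=B_2E_{22}B_1$.
Inserting this in \eqref{eq:loops}, we find
$\dot c(C')=-\dot c(C)=\lambda(c)$, where
\begin{equation}
\begin{aligned}
 \lambda(a_0)&=x_2\beta_1,&
 \lambda(a_{j+1})&=x_2(\beta_1\gamma_2^{j+1}+x_1^2\gamma_1^j),\\
 \lambda(b_0)&=x_1\gamma_2,&
 \lambda(b_{j+1})&=x_1(\beta_1^{j+1}\gamma_2+x_2^2\beta_2^j).
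\end{aligned}
\end{equation}
The response to \eqref{eq:elem} is therefore
\begin{equation}\label{eq:response}
 \Delta_\cW=-(u_1v_2+u_2v_1)\,\lambda(c)\,\lambda(c').
\end{equation}

\subsection{The range of the linear response}

Let $\cA$ be the span of the functions $x^2z^i\bar z^j$ on $\C$. They vanish
outside $\DD$. We have
\[
 \frac{j+1}{\pi}\int_\DD\frac{w^i\bar w^j}{z-w}\,\dd^2w=
 \begin{cases}\beta^{j-i+1}(1+x^2)^i,&i\le j,\\
 z^{i-j-1}\bigl[(1+x^2)^{j+1}-1\bigr],&i>j,\end{cases}
\]
because both sides are continuous, vanish at infinity and have the same
$\bar z$-derivative. The Cauchy transform of a polynomial thus lies in
$\beta\,\C[\beta]\oplus\cA$. It lies in $\beta^2\C[\beta]\oplus\cA$ if the
polynomial has mean zero.

Assume (ii). By the first sum rule and the symmetry, $h$ is a sum of products
of two polynomials of mean zero. By the second rule, $\widehat h$ vanishes when
both points lie outside $\DD$. Hence
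\begin{equation}\label{eq:space}
 \widehat h\ \in\ \cA\otimes\cA\ +\ \beta^2\C[\beta]\otimes\cA\ +\
 \cA\otimes\gamma^2\C[\gamma].
\end{equation}
We show that the span of the responses \eqref{eq:response} contains these three
spaces.

\emph{First space.} Take $c\in\{a_0,a_1\}$, $c'\in\{b_0,b_1\}$,
$u=\gamma^pP\beta^q$ and $v=\beta^{p'}Q\gamma^{q'}$. The factors
$u_1v_2+u_2v_1$ span $x_1x_2\mathcal S$, where $\mathcal S$ is the ring of
polynomials that are symmetric in the two points. On $\DD^2$,
\[
 \lambda(a_1)=(z_1+z_2)\lambda(a_0)-x_2,\qquad
 \lambda(b_1)=(\bar z_1+\bar z_2)\lambda(b_0)-x_1 .
\]
We thus obtain $x_1^2x_2^2$ times the $\mathcal S$-module generated by $1$,
$\bar z_1$, $z_2$ and $\bar z_1z_2$. This module contains $1$, $z_1-z_2$ and
$\bar z_1-\bar z_2$. It therefore contains all symmetric and all antisymmetric
polynomials. This gives $\cA\otimes\cA$.

\emph{Second space.} Work modulo $\cA\otimes\cA$, with $c=a_0$, $c'=a_n$ and
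$u=\beta^p$. Then $\lambda(c)\lambda(c')\equiv\beta_1^2x_2^2z_2^n$. The choice
$v=\beta^qQP$ gives every $\beta_1^{p+2}x_2^4z_2^n\bar z_2^q$. Modulo these
terms as well, we may set $z_2\bar z_2=1$. The choice $v=\beta^q$ gives
\[
 \beta_1^2x_2^2\,z_2^n\,(\beta_1^p\bar z_2^q+\beta_1^q\bar z_2^p).
\]
With $q=p$ we obtain $\beta_1^{p+2}x_2^2\bar z_2^{\,l}$ for every integer
$l\le p$, negative powers of $\bar z_2$ being read as powers of $z_2$. With
$n=0$ and $q>p$, the second term is of the type just obtained, and the first
supplies the remaining exponents.

\emph{Third space and reality.} For a family of linear maps
$\mathcal T(B_1,B_2)$, put
\[
 \mathcal T^\dagger(B_1,B_2)\,C=\bigl[\mathcal T(B_2^*,B_1^*)\,C^*\bigr]^* .
\]
This operation preserves products and fixes $\cL$. It sends the Hessian of
$\cW$ to that of $\cW^*$. Since \eqref{eq:response} is even in each $x_a$, it
follows that
$\Delta_{\cW^*}(z_1,z_2)=\overline{\Delta_\cW(z_2,z_1)}$ for elementary $\cW$.
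This gives the third space from the second. As $\widehat h$ is Hermitian, we may
also replace a solution of $\Delta_\cW=\widehat h$ by $\frac12(\cW+\cW^*)$.

We have found a real elementary potential $\cW$ with $\Delta_\cW=\widehat h$.

\subsection{Removing the higher orders}

Let $\cK$ be the Hessian of this $\cW$, and put $J=\cL^{-1}\cK$. We construct
real null potentials $\cW_n$, $n\ge0$, whose Hessians are $\cK J^n$ for all
$z_1\ne z_2$ and both signs of each $x_a$.

Let $\mathcal C$ be the finite set of loops \eqref{eq:loops} that occur in
$\cW$. Define
\[
 \mathbf r^\flat=-B\diag\bigl((\nabla\cW)_{11},-(\nabla\cW)_{22}\bigr)B .
\]
The two middle entries have the endpoints of $Q$ and $P$, so $r^\flat_{ij}$ has
the endpoints of $r_{ij}$. Since $\nabla\cW$ vanishes at level one and
$\cK=\cL J$, Equation~\eqref{eq:rdot} gives
$\dot{\mathbf r}^\flat(C)=\dot{\mathbf r}(JC)$. For $c\in\mathcal C$, let
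$c^\flat$ be obtained by substituting $\mathbf r^\flat$ for $\mathbf r$ in
\eqref{eq:loops}. Then $\dot c^\flat(C)=\dot c(JC)$.

Differentiating a term \eqref{eq:elem} leaves at least one of its two loops
intact. Each $c^\flat$ is therefore a finite sum
$\sum\theta\,u\,\tilde c\,v$, with scalars $\theta$, paths $u,v$ and
$\tilde c\in\mathcal C$. Fix these expressions and define
\[
 c^{[0]}=c,\qquad c^{[n+1]}=\sum\theta\,u\,\tilde c^{\,[n]}\,v .
\]
By induction, $c^{[n]}$ vanishes at level one, and
\begin{equation}
 \dot c^{[n]}(C)=\dot c(J^nC),\qquad \|c^{[n]}\|_\rho\le A_\rho^{\,n+1},
\end{equation}
where $A_\rho$ depends only on $\rho$ and $\cW$.

Let $\cW_n$ be obtained from $\cW$ by replacing each term \eqref{eq:elem} with
\[
 \tfrac12\Tr\bigl(u\,c^{[n]}\,v\,c'+u\,c\,v\,c'^{[n]}\bigr).
\]
Put $J'=\cL'^{-1}\cK'$. By \eqref{eq:hess}, the bilinear part of $\cW_n$ is
\[
 \tfrac12\Tr\bigl(\cK(J^nC)\,C'\bigr)+\tfrac12\Tr\bigl(\cK(C)\,J'^nC'\bigr).
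\]
The two terms are equal by \eqref{eq:transpose}, so the Hessian of $\cW_n$ is
$\cK J^n$. This map is fixed by $\dagger$. We may thus replace $\cW_n$ by
$\frac12(\cW_n+\cW_n^*)$.

For small real $\eps$, the series
\begin{equation}
 \cW_\eps=\sum_{n\ge0}(-1)^n\eps^{n+1}\cW_n
\end{equation}
converges in $\|\cdot\|_{\rho_\ell}$ to a real null potential of norm at most
$\delta$. Result~\ref{res:exist} provides an ensemble with cumulant potential
$\Tr QP+\cW_\eps$. It is a twin, it obeys the circular law, and its rank-one
transform is that of Ginibre on $\|\mathbb G\|\le\ell$. Because $\rho_\ell>1$,
the Hessian $\cK_\eps$ of $\cW_\eps$ is the convergent sum of the Hessians of
its terms. For $z_1\ne z_2$ this gives
\[
 \cL-\cK_\eps=\cL\sum_{n\ge0}(-\eps J)^n,\qquad\text{hence}\qquad
 (\cL-\cK_\eps)^{-1}=\cL^{-1}+\eps\,\cL^{-1}\cK\cL^{-1}.
\]
Result~\ref{res:master} now yields $D=D_\Gin+\eps\widehat h$. This completes
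the proof of Result~\ref{res:main}.\qed

\section{Examples}\label{sec:examples}

\subsection{The cube of a commutator}

If $T$ has rank one, then $[T,T^*]$ has trace zero and rank at most two. The
trace of its cube therefore vanishes.

\begin{result}\label{res:cube}
Fix $\ell>0$. For every sufficiently small real $\eps$, there is a twin with
\begin{equation}\label{eq:cubeH}
 \Ha^{(k)}=\frac12\Tr TT^*+\frac\eps6\Tr\,[T,T^*]^3
 \qquad(k\ge1,\ \|\mathbb G\|\le\ell),
\end{equation}
and, for distinct $z_1,z_2\in\DD$,
\begin{equation}\label{eq:cubeD}
 D=D_\Gin+
 \frac{\eps^2(1-|z_1|^2)(1-|z_2|^2)(1-\bar z_1z_2)}
 {1+\eps^2(1-|z_1|^2)(1-|z_2|^2)\,|z_1-z_2|^2}.
\end{equation}
\end{result}

For instance, $O^{(2)}-O^{(2)}_\Gin$ tends to $-\eps^2(1-\eps^2)/\pi^2$ as both
points approach the origin.

\begin{proof}
Let $\cW=\Tr(\beta\,[QP,Q\gamma P])$. This potential is real and null. At
$B=\mathbb G^{\mathsf T}$ and with $S=T^{\mathsf T}$, it equals
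\[
 \Tr(S^2S^*SS^{*2}-S^2S^{*2}SS^*)=-\tfrac13\Tr\,[S,S^*]^3=\tfrac13\Tr\,[T,T^*]^3 .
\]
Result~\ref{res:exist}, applied to $\eps\cW$, gives \eqref{eq:cubeH}. Since
$a_0=[\beta,QP]$ and $a_1=[\beta,Q\gamma P]$,
\[
 \nabla\cW=\begin{pmatrix}a_0Q\gamma-a_1Q&Qb_0P\\ Pa_0Q&\gamma Pa_0-Pa_1\end{pmatrix}.
\]
Let $X=\cL(C)$, $s=X_{11}$ and $t=-X_{22}$. By \eqref{eq:rdot},
\begin{gather*}
 \dot a_0=-\bar z_1x_2s-x_1\bar z_2t,\qquad \dot b_0=-x_1z_2s-z_1x_2t,\\
 \dot a_1=-x_1(ys+z_1\bar z_2t)-x_2(\bar z_1z_2s+yt).
\end{gather*}
Using $x_a^2=|z_a|^2-1$ and \eqref{eq:Ldiag}, we obtain
\[
 \cK(C)=\begin{pmatrix}x_2(z_2\dot a_0-\dot a_1)&y\,\dot b_0\\
 y\,\dot a_0&x_1(z_1\dot a_0-\dot a_1)\end{pmatrix}
 =y\,\cL\bigl(\diag(s,t)\bigr).
\]
Thus $\eps\cK=\cL\cN\cL$ with $\cN(X)=\eps y\diag(X_{11},-X_{22})$. On diagonal
matrices, the right-hand side of \eqref{eq:woodbury} becomes
\[
 \eps y\,\sigma
 \begin{pmatrix}1-\eps y^2&-\eps y(1-z_1\bar z_2)\\
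 \eps y(1-\bar z_1z_2)&1+\eps y^2\end{pmatrix}^{-1}.
\]
The inverted matrix has determinant $1+\eps^2y^2|z_1-z_2|^2>0$, where
$y^2=(1-|z_1|^2)(1-|z_2|^2)$. The $(2,1)$ entry of the product is the
correction in \eqref{eq:cubeD}.
\end{proof}

\subsection{Higher rank}

By a \emph{$j$-point function} we mean
$\mathsf E[\G(\omega_1,z_1)X_1\cdots X_{j-1}\G(\omega_j,z_j)]$, with
$X_i\in M_2(\C)$ and non-real $\omega_i$.

\begin{result}
For every $k\ge1$ and $\ell>0$, there is a twin with
$\Ha^{(k)}=\Ha^{(k)}_\Gin$ on $\|\mathbb G\|\le\ell$ whose $j$-point functions
are those of Ginibre for all $j\le k$. Its transform $\Ha^{(k+1)}$ and its
$(k+1)$-point function differ from those of Ginibre.
\end{result}

\begin{proof}
Let $\pi_1,\dots,\pi_{k+1}$ be the Lagrange polynomials of the nodes
$1,\dots,k+1$. For $1\le i\le k$, put $y_{2i-1}=\pi_i(\beta)$ and
$y_{2i}=\pi_i(\beta)\,QP\,\pi_{i+1}(\beta)$. Define
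\[
 \cW=\sum_{g\in\mathfrak S_{2k}}\operatorname{sgn}(g)\,
 \Tr\bigl(QP\,y_{g(1)}\cdots y_{g(2k)}\bigr).
\]
The alternating product of $2k$ matrices of size at most $k$ is zero
\cite{AL}, so $\cW$ vanishes at all levels up to $k$. At level $k+1$ we use the
classical staircase substitution:
\[
 \beta=\diag(1,\dots,k+1),\quad \gamma=0,\quad Q=1,\quad
 P=\sum_{i\le k}E_{i,i+1}+tE_{k+1,1}.
\]
The $y_i$ are then $E_{11},E_{12},E_{22},\dots,E_{k,k+1}$. Only the identity
permutation contributes, and $\cW=t$. Hence $\nabla\cW\ne0$ at $t=0$, where the
four blocks are upper triangular. One of the real potentials $\cW+\cW^*$ and
$i(\cW-\cW^*)$ has both of these properties. Apply Result~\ref{res:exist} to a
small multiple of it.

The statements on the transforms follow from \eqref{eq:HF}, since a non-zero
polynomial cannot vanish on an open set of Hermitian matrices. By
\eqref{eq:dyson}, $\mathsf E(Z-H)^{-1}$ agrees with Ginibre at levels $j\le k$.
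Bidiagonal arguments $Z$ give the $j$-point functions for large $\omega_i$, and
analytic continuation gives the rest.

Suppose that the $(k+1)$-point functions also agreed. Multiplying $\Z-H$ by
$\diag(\theta,1)$ on the left and by $\diag(1,\theta^{-1})$ on the right
rescales its diagonal entries and changes nothing else. Moreover $z$ and
$\bar z$ can be continued independently. Products of at most $k+1$ resolvents
would therefore agree at all $2\times2$ arguments near a large multiple of the
identity. So would $\mathsf E(Z-H)^{-1}$, for triangular $Z$ of level $k+1$
near that multiple. By \eqref{eq:dyson}, the polynomial gradient would vanish
on all triangular arguments, a contradiction.
\end{proof}

\appendix
\section{Construction of the ensembles}\label{app}

We prove Result~\ref{res:exist}. We first realize the prescribed cumulants by
an operator, and then compute the spherical integrals of matrices that
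approximate it.

\subsection{Positivity of the prescribed cumulants}

We claim that, for a universal $\delta\in(0,1)$, every real $\cW$ with
$\|\cW\|_{40}\le\delta$ has the following property: $\Tr QP+\cW$ is the
cumulant potential of a limit of deterministic matrices of norm at most $8$.
For one self-adjoint variable, the corresponding fact is due to Bercovici and
Voiculescu \cite{BV}. The proof below uses conjugate variables \cite{V98}.

Write $m=(X_1+iX_2)/\sqrt2$ with formal self-adjoint variables $X_1,X_2$. Their
prescribed cumulants are those of a standard semicircular pair, plus
corrections $k_w$ indexed by words in $\{1,2\}$. The $k_w$ are invariant under
rotation and are conjugated by reversal. A closed path of length $n$ with
coefficient $\theta$ contributes at most $n2^{n/2}|\theta|$ to $\sum|k_w|$, so
\[
 \sum_w|k_w|\,14^{|w|}\le\delta .
\]
Let $\varphi$ be the unital linear functional with these cumulants. It is
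tracial and Hermitian. Each cumulant of order $n$ is at most $(5/4)^n$ in
modulus, and there are at most $4^n$ non-crossing partitions. Hence
$|\varphi(p)|\le5^{\deg p}$ for every monomial $p$. We must show that $\varphi$
is positive.

We work in the Banach algebra of non-commutative series with norm
$\|\sum\theta_pp\|=\sum|\theta_p|11^{\deg p}$. Let
$\partial_jp=\sum_{p=uX_jv}u\otimes v$. The operators
\[
 L_j=(\varphi\otimes\id)\partial_j,\qquad L'_j=(\id\otimes\varphi)\partial_j
\]
have norm at most $1/(11-5)=1/6$. For $w=j_1\cdots j_n$, put
$L_w=L_{j_n}\cdots L_{j_1}$. The moment--cumulant formula reads
\begin{equation}\label{eq:mc}
 \varphi(X_ip)=\varphi(L_ip)+\sum_wk_{iw}\,\varphi(L_wp),
\end{equation}
where the sum includes the empty word.

\emph{Conjugate variables.} For series $\xi_1,\xi_2$ with $\|\xi_j-X_j\|\le1$,
define
\[
 \Theta_jq=q\,\xi_j-L'_jq,\qquad \xi_w=\Theta_{j_1}\cdots\Theta_{j_n}1 .
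\]
Then $\|\Theta_j\|\le13$, so $\|\xi_w\|\le13^n$. The map $\xi\mapsto\xi_w$ has
Lipschitz constant at most $n13^{n-1}\le14^n$. By the contraction principle,
\begin{equation}\label{eq:fixed}
 \xi_i=X_i-\sum_wk_{iw}\,\xi_w
\end{equation}
has a solution with $\|\xi_i-X_i\|\le\delta$.

Consider the bounded functionals $e_j(p)=\varphi(\xi_jp)-\varphi(L_jp)$, and
let $e=\max_j\|e_j\|$. The Leibniz rule and traciality give
\[
 \varphi(p\,\Theta_jq)=\varphi\bigl((L_jp)\,q\bigr)+e_j(pq).
\]
Iterating, $|\varphi(p\,\xi_w)-\varphi(L_wp)|\le14^{|w|}e\|p\|$. Pairing
\eqref{eq:fixed} with $p$ and comparing with \eqref{eq:mc} gives
$e\le\delta e$. Hence $e=0$, that is,
\begin{equation}\label{eq:SD}
 \varphi(\xi_jp)=(\varphi\otimes\varphi)(\partial_jp).
\end{equation}

\emph{Non-degeneracy.} We show that the ideal
$\mathcal I=\{q:\varphi(pq)=0\text{ for all }p\}$ is zero, adapting an argument
of \cite{MSW}. For a polynomial $p$, put
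$L_j^p=(\varphi(p\,\cdot)\otimes\id)\partial_j$. Applying \eqref{eq:SD} to
$pqp'$, with $q\in\mathcal I$ and $p'$ a polynomial, shows that $L_j^p$
preserves $\mathcal I$. The operator $\Lambda=\sum_jL_j^{X_j}$ has norm at most
$5/6$. Writing $q(0)$ for the constant term, we have
$(\Lambda q)(0)=\varphi(q)-q(0)$. For $q\in\mathcal I$ it follows that
$q(0)=(-1)^n(\Lambda^nq)(0)$ for all $n$, so $q(0)=0$. Write $q=\sum_jq_jX_j$.
Then $\varphi(pq_j)=(L_j^pq)(0)=0$, so $q_j\in\mathcal I$. By induction every
coefficient of $q$ vanishes.

\emph{The Gibbs potential.} The series $\xi_j^*$ also satisfies \eqref{eq:SD},
so $\xi_j^*=\xi_j$. For a monomial $p$, \eqref{eq:SD} gives a telescoping sum:
\[
 \sum_j\varphi\bigl(\xi_j[p,X_j]\bigr)
 =\sum_j\sum_{p=uX_jv}\bigl(\varphi(u)\varphi(X_jv)-\varphi(uX_j)\varphi(v)\bigr)=0 .
\]
Hence $\sum_jX_j\xi_j=\sum_j\xi_jX_j$, which is the criterion of \cite{V00} for
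a cyclic gradient. Explicitly, the homogeneous parts $U_n$ of this series are
invariant under rotation. The self-adjoint series $V=\sum_nU_n/n$ therefore has
cyclic derivatives $\mathcal D_jV=\xi_j$, and
$\|V-\frac12(X_1^2+X_2^2)\|\le22\delta$.

\emph{Identification.} We use the following theorem of Guionnet and
Shlyakhtenko \cite[Section~3]{GS}. If a self-adjoint series $V$ is close enough
to $\frac12(X_1^2+X_2^2)$ in the above norm, then the $C^*$-algebra of a free
semicircular pair contains self-adjoint elements $Y_1,Y_2$, close in norm to
that pair, whose law $\varphi'$ satisfies \eqref{eq:SD} with
$\xi_j=\mathcal D_jV$. We take $\delta$ so small that this applies and
$\|Y_j\|\le5$.

Uniqueness follows as in \cite{GMS}. The difference $d=\varphi-\varphi'$
satisfies $d(1)=0$ and
\[
 d(X_jp)=(d\otimes\varphi+\varphi'\otimes d)(\partial_jp)-d\bigl((\xi_j-X_j)p\bigr).
\]
Thus $11\|d\|\le(\frac13+\delta)\|d\|$, and $\varphi=\varphi'$. Finally,
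approximate $Y_j$ by self-adjoint polynomials in the semicircular pair,
substitute typical GUE samples, and truncate the spectra to $[-5,5]$. A
diagonal sequence gives matrices converging to $(Y_1+iY_2)/\sqrt2$, of norm at
most $5\sqrt2<8$. This proves the claim.

\subsection{The spherical integral}

We use the Gaussian tilting of Guionnet and Ma\"\i da \cite{GM}; see \cite{BM}
for related operator-valued formulas. Let deterministic matrices $\mathbf A$
converge in $*$-moments to $a$, and let $\mathbf U$ be Haar unitary. We may
assume that $T$ acts on the first $l\le2k$ coordinates. Put
\[
 S_N=T^{\mathsf T}\otimes\mathbf A+\overline T\otimes\mathbf A^*,\qquad
 S=T^{\mathsf T}\otimes a+\overline T\otimes a^* .
\]
The spherical integral of $\mathbf U^*\mathbf A\mathbf U$ is
$I_N=\E\exp(N\langle v,S_Nv\rangle)$, where $v$ consists of the first $l$
columns of $\mathbf U$.

The $M_l(\C)$-valued cumulants of $S$ satisfy
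$\|\kappa_n(S,\dots,S)\|\le(16\|S\|)^n$. Assume that $\|S_N\|\le c_0$, a small
universal constant. For $0\le s\le1$, the Hermitian matrix
$Y_s=\sum_ns^n\kappa_n(S,\dots,S)$ is then small, and the defining relation of
the $R$-transform gives
\begin{equation}\label{eq:Ys}
 \mathsf E\,(1+Y_s-sS)^{-1}=1 .
\end{equation}

Let $\Gamma$ be an $N\times l$ complex Gaussian matrix with entries of variance
$1/N$, and let $g$ consist of its columns. The isometric polar factor of
$\Gamma$ has the law of $v$ and is independent of $\Gamma^*\Gamma$. On the event
$\Omega=\{\|\Gamma^*\Gamma-1\|\le\zeta\}$,
\[
 \langle g,(S_N-Y_1)g\rangle=\langle v,S_Nv\rangle-\Tr Y_1+O(\zeta).
\]
Therefore
\[
 \mathbb P(\Omega)\,I_N=e^{N\Tr Y_1+O(N\zeta)}\,
 \det(1+Y_1-S_N)^{-1}\,\mathbb P'(\Omega),
\]
where under $\mathbb P'$ the vector $g$ is Gaussian with covariance
$N^{-1}(1+Y_1-S_N)^{-1}$. By \eqref{eq:Ys}, the mean of $\Gamma^*\Gamma$ tends
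to $1$ under both laws, and its variance is $O(1/N)$. Both probabilities thus
tend to one. Letting $\zeta\downarrow0$, we find $N^{-1}\log I_N\to f(1)$, where
\[
 f(s)=\Tr Y_s-(\Tr\otimes\tau)\log(1+Y_s-sS).
\]
Equation~\eqref{eq:Ys} gives $f'(s)=\Tr Y_s/s$, so
$f(1)=\sum_nn^{-1}\Tr\kappa_n(S,\dots,S)$. With $\Psi=(\Psi_1,\Psi_2)$ we have
$T^{\mathsf T}=\overline\Psi e_+\Psi^{\mathsf T}$ and
$\Psi^{\mathsf T}\overline\Psi=\mathbb G^{\mathsf T}$. Hence $f(1)$ is the
cumulant potential \eqref{eq:F} of $a$, evaluated at $\mathbb G^{\mathsf T}$.

\subsection{Adding a Ginibre component}

Choose $t\in(0,1)$ with $16\sqrt t\,\ell\le c_0$, and put
$\rho_\ell=40/\sqrt t$. If $\|\cW\|_{\rho_\ell}\le\delta$, the first part of
this appendix gives matrices $\mathbf A$ of norm at most $8$ whose limit has
potential $\Tr QP+\cW(B/\sqrt t)$. Set
\[
 \M=\sqrt t\,\mathbf U^*\mathbf A\mathbf U+\sqrt{1-t}\;\boldsymbol\Gamma ,
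\]
with an independent Ginibre matrix $\boldsymbol\Gamma$. By asymptotic freeness,
$\M$ is an ensemble with potential $\Tr QP+\cW$. The spherical transforms of the
two summands add. Since $\|T\|\le\|\mathbb G\|\le\ell$, the previous computation
applies to the first summand and gives \eqref{eq:HF}. Finally, the eigenvalue
distribution of a bounded sequence converging in $*$-moments, plus a fixed
positive multiple of a Ginibre matrix, converges almost surely to the Brown
measure of the limit \cite{S}. This proves Result~\ref{res:exist}.\qed

\end{document}
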